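# Implicit variance regularization under the cosine loss: exact dynamics and global convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning (SSL) usually combines a predictor, a stop-gradient and the cosine loss. Halvagal, Laborieux and Zenke argued that, with a closed-form linear predictor, this combination makes the eigenvalues of the representation comparable. Their argument inspects two limiting regimes of approximate dynamics. We analyze the exact weight dynamics of a linear encoder with standard Gaussian views, from an arbitrary full-rank initialization. For isotropic augmentations of any strength, the eigenvalues obey a consensus equation and equalize exponentially, at a rate that we compute. For anisotropic augmentations, the condition number of the representation eventually stays below a constant that depends neither on the dimensions nor on the initialization. If the output dimension is large relative to the anisotropy, the weights converge. Almost every initialization then yields a leading canonical subspace, with predictor eigenvalues nearly proportional to the canonical correlations.

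## 1 Introduction

BYOL [1] and SimSiam [2] learn by predicting the representation of one augmented view from that of another. No term in their loss separates different inputs, so the absence of collapse has to be explained by the learning dynamics.

Most explanations concern the Euclidean loss. Tian et al. [3] derived eigenvalue dynamics for this loss and introduced the closed-form predictor DirectPred. Wang et al. [4] determined the features it learns from a scaled identity initialization. Zhuo et al. [5] related spectral predictors to growth of the effective rank under an alignment hypothesis. For an optimal ridge predictor, Arbel et al. [6] proved convergence to canonical subspaces and showed that collapsed equilibria can be stable.

Less is known about the cosine loss, whose normalization couples all eigenmodes. Bao [7] studied complete collapse for a trained predictor, assuming isotropic augmentations, commuting matrices and a high-dimensional limit. The closest work to ours is Theorem 2 of Halvagal et al. [8], which asserts that the eigenvalues of DirectPred become comparable under the cosine loss. The supporting argument replaces the neural tangent kernel by the identity and takes augmentations to be small. It then examines the case of one dominant eigenvalue and the case of a nearly uniform spectrum. It gives neither a bound on the eigenvalue ratios nor a convergence proof.

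Here we remove these approximations and allow anisotropic augmentations. Our contributions are:

- For isotropic augmentations, we derive exact eigenvalue dynamics and prove global exponential convergence in every dimension and at every noise level. This includes the case without a predictor, for which [8] proved only conservation of total variance.
- For anisotropic augmentations, we rule out dimensional collapse and bound the eventual condition number independently of dimension and initialization.
- For wide outputs, or weak anisotropy at any width, we prove that the weights converge and identify the limit. No eigenspace alignment or spectral gap is assumed.

## 2 Exact eigenspace analysis of the cosine loss

We first write the eigenvalue dynamics as an average of Gaussian moments. We then use this formula for isotropic augmentations, for general augmentations, and to determine the learned features. Proofs are in Appendix A.

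### 2.1 Background and problem setup

**Views.** Let $x^{(1)},x^{(2)}\in\mathbb R^N$ be jointly Gaussian, each with law $\mathcal N(0,I)$. Their cross-covariance $R$ is symmetric, with eigenvalues
$$1>\rho_+\ge\rho_1\ge\dots\ge\rho_N\ge\rho_->0 .$$
The $\rho_i$ are the canonical correlations of the views. Nondegenerate centered Gaussian data with independent additive Gaussian augmentations take this form after whitening. The toy model of [8], with noise variance $\sigma^2$, corresponds to $R=(1+\sigma^2)^{-1}I$.

**DirectPred.** The encoder is $z^{(i)}=Wx^{(i)}$, where $W\in\mathbb R^{M\times N}$ has rank $M\ge2$. The correlation matrix $C_z=WW^\top$ has eigenvalues $s_m$. The predictor $P=C_z^\alpha$ has eigenvalues $\lambda_m=s_m^\alpha$. We take $\alpha>0$ unless stated otherwise. The loss is
$$\mathcal L^{\cos}=-\mathbb E\left[\frac{(Pz^{(1)})^\top z^{(2)}}{AB}\right],\qquad A=\|Pz^{(1)}\|,\quad B=\|z^{(2)}\| .$$
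No gradient passes through $P$ or $z^{(2)}$. The gradient flow on the weights is therefore
$$\dot W=\mathbb E\big[(\phi_1Pz^{(2)}-\phi_2P^2z^{(1)})\,x^{(1)\top}\big],\qquad \phi_1=\frac1{AB},\quad \phi_2=\frac{z^{(1)\top}Pz^{(2)}}{A^3B}. \tag{1}$$

The vector in parentheses is orthogonal to $z^{(1)}$, so $\operatorname{tr}C_z$ is conserved. The field is homogeneous of degree $-1$, so rescaling $W$ only rescales time. We normalize $\operatorname{tr}C_z=M$.

**Eigenbasis.** Write $W=US^{1/2}V^\top$ with $S=\operatorname{diag}(s_m)$, and set
$$g=V^\top x^{(1)},\quad h=V^\top x^{(2)},\quad r=V^\top RV,\quad a_m=s_m^{1+2\alpha},\quad H_m=s_m^{1+\alpha}.$$
Then $g,h$ are standard Gaussian with cross-covariance $r$, and $A^2=\sum_k a_kg_k^2$, $B^2=\sum_k s_kh_k^2$.

We remove the denominators by Laplace transforms, a classical device for ratios of quadratic forms [9]. For $u,v>0$, let $Z(u,v)=\mathbb E\,e^{-(uA^2+vB^2)/2}$. Reweighting the law of $(g,h)$ by $e^{-(uA^2+vB^2)/2}/Z$ gives a *tilted* Gaussian law with covariance blocks $\Gamma^{ij}$. Put $\theta=\mathbb E\phi_1$ and define the probability measure
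$$\mu(du\,dv)=\frac{Z(u,v)}{2\pi\theta\sqrt{uv}}\,du\,dv .$$

**Lemma 1** (Exact eigenvalue dynamics). *Under (1),*
$$\dot s_m=2\theta H_m\,\mathbb E_\mu\Big[\Gamma^{12}_{mm}-\lambda_mu\Big(\Gamma^{11}_{mm}\sum_kH_k\Gamma^{12}_{kk}+2\sum_kH_k\Gamma^{11}_{mk}\Gamma^{12}_{mk}\Big)\Big]. \tag{2}$$

### 2.2 Isotropic augmentations equalize the eigenvalues

**Theorem 1** (Global convergence to isotropy). *Let $R=\rho I$, $\kappa=1-\rho^2$ and $\alpha\ge0$. The singular vectors of $W$ are constant in time, and*
$$\dot s_m=\sum_{k\ne m}w_{mk}(s)\,(s_k-s_m). \tag{3}$$
*The weights are symmetric and positive. With $\Delta_j=1+ua_j+vs_j+\kappa uv\,a_js_j$, they are*
$$w_{mk}=\frac{\rho H_mH_k}{\pi}\int_0^\infty\!\!\int_0^\infty\Big(\frac{\lambda_k-\lambda_m}{s_k-s_m}+\kappa v\,\frac{H_k-H_m}{s_k-s_m}\Big)\frac{\sqrt{u/v}\;du\,dv}{\Delta_m\Delta_k\prod_j\Delta_j^{1/2}},$$
*where the quotients are derivatives if $s_k=s_m$.*

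*For every differentiable convex $f$, the sum $\sum_mf(s_m)$ is nonincreasing. The weights $W(t)$ converge to $C_z(0)^{-1/2}W(0)$. Unless $C_z(0)=I$, we have $\|C_z(t)-I\|_F=e^{-\nu t+o(t)}$, where*
$$\nu=\frac{M\rho}{\pi}\operatorname{Beta}\Big(\frac32,\frac{M+1}2\Big)\int_0^\infty\frac{\alpha+(1+\alpha)\kappa v}{\sqrt v\,(1+\kappa v)^{3/2}(1+v)^{(M+1)/2}}\,dv .$$
*As $M\to\infty$, $\nu\sim2\alpha\rho/M$ if $\alpha>0$, and $\nu\sim2\rho(1-\rho^2)/M^2$ if $\alpha=0$.*

Variance thus always flows from larger to smaller modes. Taking $f(s)=s\log s$ shows that the effective rank never decreases. The second term of $w_{mk}$ comes from augmentation noise and survives without a predictor. A predictor speeds up the final convergence by a factor of about $\alpha M/(1-\rho^2)$. This quantifies the slow predictor-free learning observed in [8].

### 2.3 The eigenvalues become comparable for anisotropic augmentations

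For general $R$, the singular vectors rotate and variance can flow toward larger modes. The following theorem shows that variance regularization persists.

**Theorem 2** (Dimension-free variance regularization). *There are constants $c_0,C_0>0$, depending only on $\alpha,\rho_-,\rho_+$, with the following property. For all $2\le M\le N$, all $R$ and every full-rank $W(0)$, the solution of (1) exists for all $t\ge0$ and satisfies*
$$s_{\min}(t)\ge\min\{s_{\min}(0),c_0\}.$$
*Moreover, $c_0I\preceq C_z(t)\preceq C_0I$ for all sufficiently large $t$.*

The initial spectrum may be dominated by a few modes. The norms $A$ and $B$ then do not concentrate, however large $M$ is. The proof uses (2) to control this phase.

### 2.4 The encoder learns a leading canonical subspace

**Theorem 3** (Convergence and feature selection). *There are $\delta,C>0$, depending only on $\alpha,\rho_-,\rho_+$, such that the following holds whenever $\rho_1-\rho_N\le\delta M$. In particular, it holds for every $R$ once $M\ge1/\delta$.*

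1. *From every full-rank initialization, $W(t)$ converges exponentially to a full-rank equilibrium.*
2. *The right singular vectors of the limit can be chosen as eigenvectors of $R$. If their eigenvalues are $\rho_{i_1},\dots,\rho_{i_M}$, then for some $\gamma>0$,*
$$\max_m|\gamma\lambda_m-\rho_{i_m}|\le C/M .$$
3. *For Lebesgue-almost every initialization, these eigenvalues are $\rho_1,\dots,\rho_M$, counted with multiplicity.*

For wide outputs, the quantities that the cosine loss equalizes are therefore the ratios $\lambda_m/\rho_{i_m}$. Table 1 summarizes the results.

| Setting | Long-time behavior |
|---|---|
| $R=\rho I$, $\alpha>0$ | Equal eigenvalues, rate $\sim2\alpha\rho/M$ |
| $R=\rho I$, no predictor | Equal eigenvalues, rate $\sim2\rho(1-\rho^2)/M^2$ |
| Any $R$, any $M\ge2$ | Condition number at most $C_0/c_0$ |
| $\rho_1-\rho_N\le\delta M$, generic start | Leading subspace, $\lambda_m\propto\rho_m+O(1/M)$ |

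*Table 1: Proved behavior of the flow (1).*

## 3 Discussion

We have proved the comparability of eigenvalues asserted in [8] for the exact weight dynamics, with dimension-free constants and for anisotropic augmentations. We have also obtained convergence and identified the learned features.

Two variants follow directly. With weight decay $\beta$, homogeneity gives the solution $e^{-\beta t}W\big((e^{2\beta t}-1)/(2\beta)\big)$, where $W$ solves (1). The scale decays, but the normalized spectrum follows the same path. Weight decay thus removes no mode from the normalized representation, in contrast to the Euclidean case [4].

The cosine IsoLoss of [8] multiplies (1) by $P^{-1}$. For $R=\rho I$, this divides the right side of (3) by $\lambda_m$. The interval $[s_{\min},s_{\max}]$ still contracts exponentially, and the conserved sum $\sum_ms_m^{1+\alpha}$ determines the common limit.

Our results concern a linear encoder, whitened Gaussian views and population gradient flow without a moving-average target. The constants are not optimized, and we do not claim that $1/\delta$ is a practical width. For narrow outputs with strong anisotropy, Theorem 2 excludes collapse, but we have not proved convergence.

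## A Proofs

Positive constants $c,C$ depend only on $\alpha,\rho_\pm$ unless stated otherwise. We write
$$\kappa=1-\rho_+^2,\qquad Q=W^\top W,\qquad \Pi=VV^\top,\qquad \bar a=\frac1M\sum_ka_k\in[1,M^{2\alpha}].$$
We use four standard facts.

- **Smoothness.** The expected loss integrates a bounded function against a nondegenerate Gaussian density. Hence (1) is smooth in $R$ and in full-rank $W$. Differentiation under the expectation is valid because $\|g\|^{-1}\in L^p$ for $p<2$. Also $\theta<\infty$, because the density of $(g,h)$ is bounded by a multiple of a product Gaussian density.
- **Eigenvalue derivatives.** We write $\dot s_m$ for $(U^\top\dot C_zU)_{mm}$. The extreme eigenvalues are locally Lipschitz, and their right derivatives have this form for a suitable eigenbasis.
- **Matrix functions.** For a $C^1$ function $f$, the derivative $Df(Q)$ multiplies entries in the eigenbasis of $Q$ by the divided differences $f^{[1]}(s_m,s_k)$ [10].
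- **Sign symmetry.** If $r$ is diagonal, the pairs $(g_m,h_m)$ are independent. Flipping the sign of one pair preserves their law and $\phi_1,\phi_2$. Matrices such as $\mathbb E[\phi_1hg^\top]$ are then diagonal.

### A.1 Exact formulas

**Proof of Lemma 1.** Equation (1) gives
$$\dot s_m=2H_m\,\mathbb E[\phi_1g_mh_m-\lambda_m\phi_2g_m^2],\qquad \phi_2=\frac{\sum_kH_kg_kh_k}{A^3B}. \tag{4}$$
For $j=0,1$ we have $A^{-1-2j}=(2\pi)^{-1/2}\int_0^\infty u^{j-1/2}e^{-uA^2/2}du$, and similarly for $B$. Fubini's theorem therefore gives
$$\mathbb E\Big[\frac{p(g,h)}{A^{1+2j}B}\Big]=\theta\,\mathbb E_\mu\big[u^j\,\mathbb E_{\rm tilted}\,p\big] \tag{5}$$
whenever the left side is absolutely integrable. Taking $p=1$ and $j=0$ shows that $\mu$ has mass one. The integrands in (4) are bounded, so (5) and Wick's formula give (2). ∎

Let $X_m=ua_m$, $Y_m=vs_m$, $\xi_m=(1+X_m)^{-1}$ and $\eta_m=(1+Y_m)^{-1}$. Denote the corresponding diagonal matrices by $X,Y,\Xi,\Upsilon$.

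**Lemma 2** (Tilted covariance). *There are matrices $T,T'$ of operator norm at most $1/\kappa$ such that*
$$\Gamma^{12}=\Xi T\Upsilon,\qquad \Gamma^{11}=\Xi-\Xi T'\Xi,\qquad T_{mm}\ge\rho_-/2 .$$
*Moreover, $\kappa\Xi\preceq\kappa(I+\kappa X)^{-1}\preceq\Gamma^{11}\preceq\Xi$, and*
$$\mathbb E_\mu\sum_kX_k\xi_k\le1/\kappa,\qquad \mathbb E_\mu\sum_kY_k\eta_k\le1/\kappa. \tag{6}$$

*Proof.* Put $\tilde X=X\Xi$, $\tilde Y=Y\Upsilon$ and $D=\operatorname{diag}(X,Y)$. The Woodbury identity gives
$$\Gamma=D^{-1}-D^{-1}\begin{pmatrix}\tilde X^{-1}&r\\ r&\tilde Y^{-1}\end{pmatrix}^{-1}D^{-1}.$$
Block inversion yields the two formulas, with $T=(I-r\tilde Yr\tilde X)^{-1}r$ and $T'=T\tilde Yr$. The norm bounds follow from $\|\tilde X\|,\|\tilde Y\|\le1$.

Write $T=r^{1/2}(I-K)^{-1}r^{1/2}$, where $K=r^{1/2}\tilde Yr\tilde Xr^{1/2}$ has norm less than one. If $w=(I-K)y$, then
$$\langle w,(I-K)^{-1}w\rangle=\tfrac12\|w\|^2+\tfrac12\big(\|y\|^2-\|Ky\|^2\big)\ge\tfrac12\|w\|^2 .$$
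Thus $T_{mm}\ge r_{mm}/2\ge\rho_-/2$.

Tilting by the factor $e^{-vB^2/2}$ alone gives $g$ the covariance $I-r\tilde Yr$, which lies between $\kappa I$ and $I$. Hence $\Gamma^{11}=((I-r\tilde Yr)^{-1}+X)^{-1}$ obeys the stated bounds. Finally, (5) with $p=A^2$ and $j=1$ gives $\mathbb E_\mu\operatorname{tr}(X\Gamma^{11})=1$. This proves the first bound in (6). The second follows by exchanging the two views. ∎

**Lemma 3** (Motion of the row space). *Let $O=(I-\Pi)RV$, $\Lambda=S^\alpha$, $\zeta=(I-r^2)^{-1}(h-rg)$ and*
$$G=\Lambda\,\mathbb E[(\phi_1h-\phi_2\Lambda g)\zeta^\top].$$
*Then*
$$\dot W(I-\Pi)=US^{1/2}GO^\top,\qquad \dot\Pi=VGO^\top+OG^\top V^\top,\qquad \frac d{dt}\operatorname{tr}(\Pi R)=2\operatorname{tr}(GO^\top O).$$

*Proof.* Gaussian regression gives $\mathbb E[(I-\Pi)x^{(1)}\mid g,h]=O\zeta$. Substituting this in (1) proves the first identity. The others follow because $\dot\Pi$ is $W^+\dot W(I-\Pi)$ plus its transpose, where $W^+=VS^{-1/2}U^\top$. ∎

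### A.2 Isotropic augmentations

**Proof of Theorem 1.** Here $O=0$ and $r=\rho I$. By Lemma 3 and sign symmetry, $\dot W=UDV^\top$ with $D$ diagonal. Uniqueness of solutions shows that $U,V$ stay fixed.

The pairs $(g_m,h_m)$ remain independent after tilting. Inverting a $2\times2$ matrix gives, with $\kappa=1-\rho^2$,
$$\Gamma^{11}_{mm}=\frac{1+\kappa Y_m}{\Delta_m},\qquad \Gamma^{22}_{mm}=\frac{1+\kappa X_m}{\Delta_m},\qquad \Gamma^{12}_{mm}=\frac\rho{\Delta_m}. \tag{7}$$
Insert $\phi_1=\sum_kH_k\lambda_kg_k^2/(A^3B)$ into (4). The terms with $k=m$ cancel, and (5) gives
$$\begin{aligned}\dot s_m&=2\sum_{k\ne m}H_mH_k\,\mathbb E\,\frac{\lambda_kg_k^2g_mh_m-\lambda_mg_m^2g_kh_k}{A^3B}\\&=2\rho\theta\sum_{k\ne m}H_mH_k\,\mathbb E_\mu\Big[u\,\frac{\lambda_k-\lambda_m+\kappa v(H_k-H_m)}{\Delta_m\Delta_k}\Big].\end{aligned}$$
This is (3).

At $s=\mathbf 1$, every $\Delta_j$ equals $(1+v)+u(1+\kappa v)$. The integral over $u$ is a beta integral and gives $Mw_{mk}(\mathbf 1)=\nu<\infty$. On compact sets of positive $s$, each $\Delta_j$ is comparable to its value at $\mathbf 1$. Hence the $w_{mk}$ are finite, continuous and positive.

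By (3), $s_{\min}$ is nondecreasing and $s_{\max}$ is nonincreasing. The solution therefore exists for all time, and the $w_{mk}$ stay bounded below. Their symmetry gives
$$\frac d{dt}\sum_mf(s_m)=-\frac12\sum_{m\ne k}w_{mk}(s_m-s_k)\big(f'(s_m)-f'(s_k)\big)\le0 .$$
Take $f(s)=(s-1)^2$ and use $\sum_{m,k}(s_m-s_k)^2=2M\|s-\mathbf 1\|^2$. This proves exponential convergence, so $W\to UV^\top$. It also shows that the logarithmic derivative of $\|s-\mathbf 1\|$ tends to $-\nu$.

The asymptotics of $\nu$ follow by rescaling $v$ by $1/M$, using dominated convergence and $\operatorname{Beta}(3/2,(M+1)/2)\sim\sqrt{2\pi}\,M^{-3/2}$. ∎

### A.3 Dimension-free bounds on the spectrum

Set $\omega=\sum_k\xi_k\eta_kH_k$.

**Lemma 4** (Extreme eigenvalues). *There is $K_0=K_0(\alpha,\rho_\pm)$ such that the following holds.*

*(a) If $s_m=s_{\min}$, then $\dot s_m\ge-C\theta$. If also $\bar a\ge K_0a_m$, then*
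$$\dot s_m\ge\tfrac12\rho_-\theta H_m\,\mathbb E_\mu[\xi_m\eta_m].$$

*(b) If $s_m=s_{\max}$, then $\dot s_m\le\theta H_m\big(C-c\lambda_m\mathbb E_\mu[\xi_mu\omega]\big)$.*

*Proof.* Lemma 2 and the Cauchy–Schwarz inequality give
$$c\,\xi_m\omega\le\Gamma^{11}_{mm}\sum_kH_k\Gamma^{12}_{kk}\le C\xi_m\omega,\qquad \Big|\sum_kH_k\Gamma^{11}_{mk}\Gamma^{12}_{mk}\Big|\le C\xi_m\max_k(\xi_k\eta_kH_k).$$
For the largest mode, the maximum is at most $H_m$, and $\lambda_mu\xi_mH_m=X_m\xi_m\le1$. Substitution in (2) proves (b).

For the smallest mode, bound the maximum by $\omega$. Since $uH_k=X_k/\lambda_k$ and $\eta_k\le\eta_m$, equation (2) gives
$$\dot s_m\ge2\theta H_m\,\mathbb E_\mu\big[\xi_m\eta_m(\rho_-/2-C\Omega)\big],\qquad \Omega=\sum_k\frac{\lambda_m}{\lambda_k}X_k\xi_k. \tag{8}$$
The first claim of (a) follows from (6) and $H_m\le1$.

Now suppose $\bar a\ge Ka_m$ with $K\ge4$. Fix $v$, and let $\langle\cdot\rangle$ denote the average over $u$ with density proportional to $u^{-1/2}Z\xi_m$. We show that $\langle\Omega\rangle\to0$ as $K\to\infty$, uniformly in $v,M,s$ and $r$.

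In the variable $\tau=\log u$, the log-density $\ell$ satisfies
$$2\ell'=1-\operatorname{tr}(X\Gamma^{11})-2X_m\xi_m\le1-\sum_kf(X_k),\qquad f(x)=\frac{\kappa x}{1+\kappa x}.$$
The density vanishes at both ends and $\ell'$ is bounded. For every bounded Lipschitz $\chi(\tau)\ge0$, integration by parts therefore gives
$$\Big\langle\chi\Big(\sum_kf(X_k)-1\Big)\Big\rangle\le2\langle\chi'\rangle. \tag{9}$$
In particular, $\langle\sum_kf(X_k)\rangle\le1$.

Let $\mathcal S=\{k:a_k\le\sqrt K\,a_m\}$ and $y=uM\bar a$. Then $\sum_{\mathcal S}X_k\le y/\sqrt K\le y/2$. Since $f$ is increasing and subadditive,
$$\sum_{k\notin\mathcal S}f(X_k)\ge f(y/2)\ge1-\frac2{\kappa y}.$$
Choose $\chi=0$ for $y\le K^{1/8}$, $\chi=1$ for $y\ge K^{1/4}$, and $\chi$ linear in $\tau$ in between. Use (9) for the part of $\sum_{\mathcal S}f(X_k)$ weighted by $\chi$, and $f(x)\le x$ for the part weighted by $1-\chi$. This gives
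$$\Big\langle\sum_{k\in\mathcal S}f(X_k)\Big\rangle\le\frac{16}{\log K}+\frac2{\kappa K^{1/8}}+K^{-1/4}=:\varepsilon_K .$$

Outside $\mathcal S$ we have $\lambda_m/\lambda_k\le K^{-\alpha/(2+4\alpha)}$. Since $X_k\xi_k\le f(X_k)/\kappa$,
$$\langle\Omega\rangle\le\kappa^{-1}\big(\varepsilon_K+K^{-\alpha/(2+4\alpha)}\big).$$
Choose $K=K_0$ so large that $C\langle\Omega\rangle\le\rho_-/4$, and integrate over $v$ in (8). ∎

Once the spectrum is bounded, the normalizing factors concentrate. Define
$$\bar b=\frac1M\operatorname{tr}(Q^{1+\alpha}R),\qquad \gamma_0=\bar b/\bar a .$$
The Jensen and Cauchy–Schwarz inequalities give
$$\rho_-\le\bar b\le\bar a^{1/2},\qquad \rho_-/\bar a\le\gamma_0\le\bar a^{-1/2}. \tag{10}$$

**Lemma 5** (Wide outputs). *Fix $L>1$ and let constants also depend on $L$. Suppose that all $s_m\in[1/L,L]$ and that $M$ is sufficiently large. Then $\theta\asymp1/M$, and*
$$\dot Q=\theta\,Q^{1+\alpha}(R-\gamma Q^\alpha+E)+\text{transpose}, \tag{11}$$
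*where*
$$\|E\|_F\le CM^{-1/2},\qquad |\gamma-\gamma_0|\le C/M,\qquad \|G/\theta-\Lambda\|_F\le CM^{-1/2}.$$
*If $N=M$ and $R$ is fixed, then on this set of matrices $Q$,*
$$\|E(Q)-E(Q')\|_F\le CM^{-1/2}\|Q-Q'\|_F .$$

*Proof.* Since $PW=WQ^\alpha$, equation (1) gives (11) with $\gamma=\mathbb E\phi_2/\theta$ and
$$\theta E=\operatorname{Cov}(\phi_1,x^{(2)}x^{(1)\top})-Q^\alpha\operatorname{Cov}(\phi_2,x^{(1)}x^{(1)\top}). \tag{12}$$

For fixed $p$ and large $M$, $\mathbb E\|g\|^{-p}\le C_pM^{-p/2}$. Together with Jensen's inequality, this gives $\theta\asymp1/M$. As functions of $(g,h)$, both $\phi_i$ satisfy $\|\nabla\phi_i\|\le C(\|g\|^{-3}+\|h\|^{-3})$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\phi_i\le CM^{-3}$.

Let $y,y'$ be jointly Gaussian and centered, with covariance of bounded operator norm. Then $\operatorname{Var}(y^\top Ky')\le C\|K\|_F^2$ for every matrix $K$. By duality,
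$$\|\operatorname{Cov}(\phi,yy'^\top)\|_F\le C\sqrt{\operatorname{Var}\phi}. \tag{13}$$
This bounds $E$. It also bounds $G/\theta-\Lambda$, because $\mathbb E[h\zeta^\top]=I$ and $\mathbb E[g\zeta^\top]=0$. Taking the trace of (11) gives $(\gamma-\gamma_0)M\bar a=\operatorname{tr}(Q^{1+\alpha}E)$, and the right side is bounded.

For $N=M$, differentiate in a symmetric direction of unit Frobenius norm, and denote this derivative by $\partial$. The derivatives of the relevant powers of $Q$ have bounded Frobenius norm. Thus $\partial(A^2)$, $\partial(B^2)$ and $\partial(z^{(1)\top}Pz^{(2)})$ are Gaussian quadratic forms with $L^p$ norms at most $C_p\sqrt M$. Hölder's inequality gives $\|\partial\phi_i\|_{L^2}\le CM^{-3/2}$, and hence $|\partial\theta|/\theta\le CM^{-1/2}$.

Differentiating (12) and using (13) now gives $\|\partial E\|_F\le CM^{-1/2}$. The set of admissible $Q$ is convex, so the Lipschitz bound follows. ∎

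**Proof of Theorem 2.**

*Lower bound.* Put $c_0=K_0^{-1/(1+2\alpha)}$. If $s_{\min}\le c_0$, the second part of Lemma 4(a) applies, because $\bar a\ge1$. Jensen's inequality gives
$$Z\ge e^{-(uM\bar a+vM)/2}. \tag{14}$$
Restricting the integral to $u\le M^{-1-2\alpha}$ and $v\le1/M$, we obtain
$$\dot s_{\min}\ge cM^{-1-\alpha}s_{\min}^{1+\alpha}\qquad\text{whenever }s_{\min}\le c_0.$$
This proves the lower bound and global existence. It also shows that $s_{\min}\ge c_0$ after a finite time, and we work from that time on.

Since $s_{\max}\le M$, it suffices to prove the upper bound for $M$ above a threshold depending on $\alpha,\rho_\pm$.

*The largest eigenvalue reaches a bounded range.* We distinguish two cases.

If $\bar a\ge K_0$, Lemma 4(a) applies because $a_{\min}\le1$. For the smallest mode, (6) gives $\mathbb E_\mu[\xi_m\eta_m]\ge1-2/(\kappa M)\ge1/2$. Both parts of Lemma 4 then yield
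$$\dot s_{\min}\ge c\theta,\qquad \frac d{dt}\lambda_{\max}^{-1}\ge-C\theta .$$

If $\bar a<K_0$, consider $u,v\in[1/M,2/M]$. On this square, all $\xi_k,\eta_k$ are bounded below, and so is $Z$ by (14). Also $u\omega\ge c$, since $\sum_kH_k\ge M$. Hence $\theta\,\mathbb E_\mu[\xi_mu\omega]\ge c/M$. The bound $s_{\min}\ge c_0$ gives $\theta\le C/M$. Lemma 4 now yields
$$\dot s_{\min}\ge-C\theta,\qquad \frac d{dt}\lambda_{\max}^{-1}\ge(c\lambda_{\max}-C)\theta .$$

Choose first $C_1$ and then $K_1$ large. In both cases, $\lambda_{\max}^{-1}+C_1s_{\min}$ increases at rate at least $\theta$ while $s_{\max}\ge K_1$. This function is at most $1+C_1$, whereas $\theta\ge(\mathbb EA^2\,\mathbb EB^2)^{-1/2}\ge M^{-1-\alpha}$. So $s_{\max}(t_1)<K_1$ at some time $t_1$.

*The largest eigenvalue stays bounded.* Define
$$\Psi=\bar b^{1/(1+\alpha)}\,\bar a^{-1/(1+2\alpha)}.$$
By (10),
$$\rho_-\,\bar a^{-1/(1+2\alpha)}\le\Psi\le\bar a^{-1/((1+2\alpha)(2+2\alpha))}.$$
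We can therefore choose $\psi_0\in(0,\rho_-/K_1)$ and then $K_2>K_1$, independently of $M$, such that
$$\Psi\le\psi_0\ \Rightarrow\ 2^\alpha\gamma_0\le\rho_-/2,\qquad \Psi\ge\psi_0\ \Rightarrow\ K_2^\alpha\gamma_0\ge3 .$$
At time $t_1$ we have $\Psi>\psi_0$ and $s_{\max}<K_2$. Suppose there is a first later time at which one of these becomes an equality.

At that time, apply Lemma 5 with $L=\max\{1/c_0,K_2\}$. Put $D=R-\gamma_0Q^\alpha$ and $E'=E+(\gamma_0-\gamma)Q^\alpha$, so that $\|E'\|_F\le CM^{-1/2}$. Work in an eigenbasis of $Q$, with $s_k=0$ for $k>M$.

If $s_m=K_2$, then for large $M$,
$$\dot s_m=2\theta H_m(r_{mm}-\gamma_0\lambda_m+E'_{mm})<0 .$$
This is impossible at a first hitting time.

If $\Psi=\psi_0$, let $f(s)=|s|^{1+\alpha}$. Using $Df(Q)[Q^\alpha]=(1+\alpha)Q^{2\alpha}$, we find
$$\begin{aligned}(1+\alpha)M\bar b\,\frac d{dt}\log\Psi&=\langle Df(Q)[D],\dot Q\rangle\\&=2\theta\sum_{m\le M,\;k\le N}f^{[1]}(s_m,s_k)H_m\,D_{mk}(D_{mk}+E'_{mk}).\end{aligned}$$
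All factors $f^{[1]}(s_m,s_k)H_m$ lie in $[c,C]$. At least $M/2$ modes have $s_m\le2$, and for these $D_{mm}\ge\rho_-/2$. Since $2d(d+e)\ge d^2-e^2$, the right side is at least $\theta(cM-C/M)>0$ for large $M$. This is again impossible.

Hence $s_{\max}<K_2$ for all $t\ge t_1$. ∎

### A.4 Convergence and feature selection

Fix $L=\max\{1/c_0,\,C_0,\,(4/\rho_-)^{1/\alpha}\}$ and let
$$\mathcal K=\{q=q^\top\in\mathbb R^{M\times M}:\operatorname{tr}q=M,\ L^{-1}I\preceq q\preceq LI\}.$$
Write $F(q,r)$ for the value of $\dot Q$ when $N=M$, $Q=q$ and $R=r$. This field is smooth and traceless.

**Lemma 6** (Dynamics within an invariant subspace). *There are $M_0,\delta_0>0$, depending only on $\alpha,\rho_\pm$, such that the following holds if $M\ge M_0$ or $\rho_1-\rho_N\le\delta_0$. Let $\rho_NI\preceq r\preceq\rho_1I$.*

*(a) The matrix $G+G^\top$ is positive definite, uniformly over such $r$ and $S\in\mathcal K$.*

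*(b) If $r$ is diagonal, there is a diagonal $q_*\in\mathcal K$ with $F(q_*,r)=0$. There is also a smooth function $J(q)\asymp\|q-q_*\|_F^2$ such that $\langle\nabla J,F\rangle\le-c_MJ$ on $\mathcal K$, for some $c_M>0$.*

*Proof for large $M$.* Part (a) follows from Lemma 5.

For diagonal $q$, sign symmetry makes $E(q)$ diagonal. The numbers $b_m=r_{mm}+E_{mm}(q)$ lie in $[\rho_-/2,2]$. Thus
$$q\mapsto M\operatorname{diag}(b_m^{1/\alpha})\Big/\sum_kb_k^{1/\alpha}$$
maps the diagonal matrices in $\mathcal K$ continuously into themselves. Brouwer's theorem gives a fixed point $q_*$. For some $\gamma_*\asymp1$, it satisfies
$$r+E(q_*)=\gamma_*q_*^\alpha. \tag{15}$$
By (11), $F(q_*,r)$ is a multiple of $q_*^{1+2\alpha}$. Being traceless, it is zero.

Choose $f$ with $f'(s)=s^{-\alpha}$ and set
$$J(q)=\operatorname{tr}\big[q_*^\alpha\big(f(q_*)-f(q)\big)\big].$$
We compare $J$ with the squared distance as in the proof of Klein's inequality. Let $s_j^*$ be the eigenvalues of $q_*$, and let $p_{mj}$ be the squared inner products between eigenvectors of $q$ and $q_*$. The traces agree, so $\sum p_{mj}(s_m-s_j^*)=0$. Strong concavity of $f$ on $[1/L,L]$ gives
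$$\begin{aligned}J&=\sum_{m,j}p_{mj}(s_j^*)^\alpha\big[f(s_j^*)+f'(s_j^*)(s_m-s_j^*)-f(s_m)\big]\\&\asymp\sum_{m,j}p_{mj}(s_m-s_j^*)^2=\|q-q_*\|_F^2 .\end{aligned}$$

Put $D=\gamma_*q_*^\alpha-\gamma q^\alpha$ and $e=E(q)-E(q_*)$. By (15), $r-\gamma q^\alpha+E(q)=D+e$. Also $\gamma_*\nabla J=-Df(q)[D]-\gamma I$. Since $F$ is traceless, in the eigenbasis of $q$ we obtain
$$\begin{aligned}\gamma_*\langle\nabla J,F\rangle&=-2\theta\sum_{m,k}f^{[1]}(s_m,s_k)H_mD_{mk}(D_{mk}+e_{mk})\\&\le-\theta\big(c\|D\|_F^2-C\|e\|_F^2\big).\end{aligned} \tag{16}$$

Let $\beta=(\gamma/\gamma_*)^{1/\alpha}\asymp1$. The map $q\mapsto q^{1/\alpha}$ is Lipschitz in Frobenius norm on the relevant spectral range, so $\|D\|_F\ge c\|q_*-\beta q\|_F$. Taking traces gives $|1-\beta|\sqrt M\le\|q_*-\beta q\|_F$. Therefore
$$\|q-q_*\|_F\le(1+L)\|q_*-\beta q\|_F\le C\|D\|_F .$$
Lemma 5 gives $\|e\|_F\le CM^{-1/2}\|q-q_*\|_F$. For $M$ above some $M_0$, (16) proves (b).

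*Proof for $M<M_0$.* First take $r=\rho I$. Then $G$ is diagonal, with
$$G_{mm}=\lambda_m\sum_{k\ne m}H_k\,\mathbb E\,\frac{\lambda_kg_k^2h_m\zeta_m-\lambda_mg_kh_kg_m\zeta_m}{A^3B}.$$
By (7), the tilted means of $h_m\zeta_m$ and $g_m\zeta_m$ are $(1+X_m)/\Delta_m$ and $-\rho Y_m/\Delta_m$. Hence (5) gives $G_{mm}>0$. By dominated convergence, $G$ is continuous in $(S,r)$. Compactness proves (a) for $r$ near $\rho I$.

By Theorem 1, $\langle q-I,F(q,\rho I)\rangle<0$ on $\mathcal K\setminus\{I\}$. Moreover, $D_qF(I,\rho I)=-\nu\,\mathrm{Id}$ on traceless symmetric matrices. For $r$ near $\rho I$, the implicit function theorem gives a unique zero $q_*$ of trace $M$ near $I$. If $r$ is diagonal, uniqueness and sign symmetry make $q_*$ diagonal.

On a fixed small ball about $I$, the derivative $D_qF$ is within $\nu/2$ of $-\nu\,\mathrm{Id}$. On this ball,
$$\langle q-q_*,F(q,r)\rangle\le-\tfrac\nu2\|q-q_*\|_F^2 .$$
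On the rest of $\mathcal K$, the left side is uniformly negative by continuity. So $J=\|q-q_*\|_F^2$ proves (b). These choices are uniform over $\rho\in[\rho_-,\rho_+]$ and the finitely many $M<M_0$, which gives $\delta_0$. ∎

**Proof of Theorem 3.** Take $\delta=\delta_0/M_0$, so that Lemma 6 applies. By Theorem 2, we may start at a time after which $S\in\mathcal K$. In the next two steps, constants may depend on $M$, $R$ and the trajectory.

*The row space converges.* We use $f(\Pi)=\operatorname{tr}(\Pi R)$, the classical Lyapunov function of Oja's subspace flow [11]. Lemmas 3 and 6(a) give
$$\dot f\ge c\|O\|_F^2,\qquad \|\dot\Pi\|_F\le C\|O\|_F .$$
Thus $f$ increases to a limit $f_\infty$. The function $\|O\|_F^2$ is integrable and uniformly continuous in time, so it tends to zero.

On the Grassmannian, $\|\nabla f\|$ is proportional to $\|O\|_F$. The critical points are the $R$-invariant subspaces, which form finitely many compact manifolds. At a critical point, the Hessian eigenvalues are proportional to differences $\rho_i-\rho_j$. They vanish exactly in the directions tangent to the critical manifold.

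Consequently, $f_\infty-f\le C\|O\|_F^2$ for all large $t$, and $f_\infty-f$ decays exponentially. The Cauchy–Schwarz inequality shows that $\int_t^{t+1}\|\dot\Pi\|_F$ also decays exponentially. Hence $\Pi$ converges exponentially to the projector onto an $R$-invariant subspace.

*The weights converge.* Choose an orthonormal basis $\tilde V(t)$ of the row space by solving $\dot{\tilde V}=(\dot\Pi\Pi-\Pi\dot\Pi)\tilde V$. It satisfies $\Pi\dot{\tilde V}=0$ and converges exponentially. Set $q=\tilde V^\top Q\tilde V$ and $\tilde r=\tilde V^\top R\tilde V$. After a constant rotation, $\tilde r$ converges exponentially to a diagonal matrix $r_\infty$. Then
$$\dot q=F(q,\tilde r),\qquad \|F(q,\tilde r)-F(q,r_\infty)\|_F\le Ce^{-ct}.$$
Lemma 6(b) gives $\dot J\le-cJ+Ce^{-ct}$, so $q\to q_*$ exponentially.

The norm $\|\dot W\Pi\|_F$ equals the norm of the field (1) for the square model with weights $q^{1/2}$ and cross-covariance $\tilde r$. At $(q_*,r_\infty)$ that field is diagonal, so $F(q_*,r_\infty)=0$ forces it to vanish. By smoothness, $\dot W\Pi$ decays exponentially. Lemma 3 bounds $\|\dot W(I-\Pi)\|_F$ by $C\|O\|_F$. This proves part 1.

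*The limiting spectrum.* Both $q_*$ and $r_\infty$ are diagonal, and the limiting row space is invariant. This proves the first claim of part 2.

For $M\ge M_0$, let $\phi_i'$ be $\phi_i$ with $(g_m,h_m)$ set to zero, and let $g',h'$ collect the other coordinates. Then $\phi_i'$ is independent of $(g_m,h_m)$. Differentiating along the segment from $0$ to $(g_m,h_m)$ gives
$$|\phi_i-\phi_i'|\le C(g_m^2+h_m^2)\big(\|g'\|^{-4}+\|h'\|^{-4}\big).$$
The diagonal covariances in (12) are therefore at most $CM^{-2}$ in absolute value. Hence $|E_{mm}(q_*)|\le C/M$, and (15) proves the bound in part 2. For $M<M_0$, the bound follows from Theorem 2 by enlarging $C$.

*Other invariant subspaces are avoided.* Suppose the limit does not carry the $M$ largest eigenvalues of $R$. Then some unit eigenvector $e$ of $R$, orthogonal to the row space, has eigenvalue $\rho'>\rho_{i_j}$ for some $j$.

The reflection $I-2ee^\top$ is a symmetry of (1) and fixes the limit. The linearization therefore preserves the space $\{we^\top:w\in\mathbb R^M\}$. Rotate the column $V_j$ toward $e$ by an angle $\varepsilon$. To first order, column $j$ of $O$ becomes $\varepsilon(\rho'-\rho_{i_j})e$, and the other columns vanish. At the limit, $G$ is diagonal by sign symmetry. By Lemmas 3 and 6(a), $U_je^\top$ is an eigenvector of the linearization with eigenvalue
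$$(\rho'-\rho_{i_j})G_{jj}>0 .$$

We conclude with the following result of Lee et al. [12]. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. The time-one map of (1) on the full-rank matrices satisfies these hypotheses. This proves part 3. ∎
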